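# Network Coding meets Pole Placement: Exact Relay Memory for Achieving the Mincut of All Complex-Gain LTI Networks of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Sahai proved that linear time-invariant (LTI) relays achieve the mincut of any LTI network. Over the complex field, one memoryless design even serves finitely many networks at once. We ask what it costs to serve all networks at once. Fix $v$ relays with $r$ receiving and $q$ transmitting ports in total. Consider all networks on these relays with complex gains, arbitrary topology and at most $n$ channel states. We prove that the least total number of relay states in an LTI code that achieves the mincut of every such network is
$$qr+n(q+r-1)-v+1,$$
and we find every feasible division of states among the relays. For scalar relays and memoryless channels the total is $v^2-v+1$, and relays of equal order need exactly $v$ states each.

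The lower bound already holds for acyclic single-hop networks. The matching codes are generic rather than explicit, and their filters can be taken real and stable. For one relay, the bound is the classical nondegeneracy threshold of pole placement.

## I. Introduction

Two statements, one about networks and one about feedback, motivate this paper. The first is the algebraic mincut-maxflow theorem of Park and Sahai [1]. If $G(z,K)$ is the transfer matrix of an LTI network with indeterminate relay gains $K$, then
$$\operatorname{rank}G(z,K)=\text{mincut}. \tag{1}$$
A code replaces $K$ by actual filters $K(z)$. It fails when this makes the largest nonzero minors vanish identically in $z$.

The second comes from pole placement [2], [3], [4]. A plant is nondegenerate if no compensator of order at most $n$, singular ones included, makes the closed-loop characteristic polynomial vanish identically. Over $\mathbb C$, nondegenerate plants with $r$ inputs, $q$ outputs and $L$ states exist exactly when
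$$L\ge qr+n(q+r-1). \tag{2}$$

Both statements concern a determinant that must not vanish. If the relays play the plant and the network plays the compensator, (2) suggests that relays with enough memory preserve (1) in every network, and that relays with less memory do not. We prove this and find the threshold.

The search for codes that serve many networks goes back to Koetter and Médard [5], who handled finitely many link-failure patterns by avoiding a finite union of algebraic varieties. Park and Sahai use the same argument for multicast and alternative stabilizability [1, Section VI-B], and obtain memoryless relays. Ho, Jaggi, Vyetrenko and Xia [6] designed universal codes for wireline networks of unknown size and topology, and bounded their implementation complexity from below.

Once the channel gains are unknown too, the networks form a continuum and the finite-union argument stops working. Dimension counting in the manner of Heintz and Schnorr [7] still gives an upper bound. For scalar relays and memoryless channels, the relevant determinants form a family of dimension $v^2-v+1$, the dimension of the variety of principal minors [8]. Interpolating through that many generic gains, plus one, gives a code with about $v^2$ states at *each* relay. We will see that this many states suffice for all the relays together.

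The pole-placement results do not apply directly either. They have been extended to symmetric plants [9] and to decentralized compensators [10]. Here the plant itself is block diagonal. With two or more blocks it is always degenerate in the classical sense, because a deficient cut makes the determinant vanish whatever the relays do. These unavoidable zeros must be separated from those caused by the code.

Our main result, Theorem 2, makes this separation for complex networks with at most $n$ channel states. A universal LTI code exists exactly when every nonempty set $V$ of relays satisfies (2), for its combined ports and states, with a discount of $|V|-1$. Necessity adapts the projective dimension argument of [2], [3] to a moduli space of King [11]. Sufficiency compares two bounds on how much a cancelling network must know about the code, measured by transcendence degree.

Section II states the theorem and reduces it to square determinants. Section III gives preliminaries on cuts and invariants, and Section IV gives an elementary example of the lower bound. Section V proves the theorem. Section VI draws consequences for time-varying relays and for control. The Appendix proves a geometric lemma.

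## II. Universal LTI Network Codes

### A. Definitions and Universal Mincut-Maxflow Theorem

The field is $\mathbb C$ unless stated otherwise. Relay $i\in[v]=\{1,\dots,v\}$ receives $r_i\ge1$ signals and transmits $q_i\ge1$ signals. A set in a subscript denotes a sum, as in $r_V=\sum_{i\in V}r_i$. We write $r=r_{[v]}$ and $q=q_{[v]}$. The *order* of a proper rational matrix is its McMillan degree, the number of states in a minimal realization.

A *network* is a proper rational matrix
$$H(z)=\begin{bmatrix}H_{00}&H_{01}\\H_{10}&H_{11}\end{bmatrix}.$$
The two column blocks belong to the transmitter and the relays. The two row blocks belong to the receiver and the relays. The transmitter and receiver may have any number of ports, and cycles are allowed.

Let $K=\operatorname{diag}(K_1,\dots,K_v)$, where $K_i$ is a $q_i\times r_i$ matrix of distinct indeterminates. The end-to-end transfer matrix is
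$$G(z,K)=H_{00}+H_{01}K(I-H_{11}K)^{-1}H_{10}.$$
A cut places a set $W$ of relays with the transmitter. Its rank is that of the submatrix of $H$ leading from the transmitter and $W$ to the receiver and the other relays. The *mincut* is the least such rank.

**Theorem 1** ([1, Theorem 2]). *The rank of $G(z,K)$ equals the mincut.*

**Definition 1 (Universality).** A *code* is a proper rational matrix $K(z)=\operatorname{diag}(K_1(z),\dots,K_v(z))$. It *achieves the mincut* of a network if $I-H_{11}K(z)$ is invertible over $\mathbb C(z)$ and $\operatorname{rank}G(z,K(z))$ equals the mincut. It is *$n$-universal* if it achieves the mincut of every network of order at most $n$.

Only the relays are fixed in advance. The transmitter and receiver may adapt to the network. For nonempty $V\subseteq[v]$, put
$$\phi_n(V)=q_Vr_V+n(q_V+r_V-1)-|V|+1.$$

**Theorem 2 (Universal Mincut-Maxflow Theorem).** *Let $n,L_1,\dots,L_v$ be nonnegative integers. Over $\mathbb C$, an $n$-universal code in which relay $i$ has order at most $L_i$ exists if and only if*
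$$L_V\ge\phi_n(V)\quad\text{for all nonempty }V\subseteq[v]. \tag{3}$$
*If (3) fails, every code with these orders misses the mincut of some acyclic single-hop network of order at most $n$. If (3) holds, the code*
$$K_i(z)=\sum_{j=1}^{L_i}\frac{b_{ij}c_{ij}^T}{z-a_{ij}},\qquad b_{ij}\in\mathbb C^{q_i},\quad c_{ij}\in\mathbb C^{r_i}, \tag{4}$$
*is $n$-universal for all $(a,b,c)$ outside the zero set of a nonzero polynomial with rational coefficients.*

*Proof.* This is given in Section V. ∎

In particular, the parameters may be rational with $|a_{ij}|<1$. The filters are then real, stable and strictly causal.

**Corollary 1.** *Over $\mathbb C$, the least total order of an $n$-universal code is $qr+n(q+r-1)-v+1$. If all $q_i=r_i=1$, the least common bound on the relay orders is $v+2n-1-\lfloor (n-1)/v\rfloor$, which equals $v$ when $n=0$.*

*Proof.* For nonempty $V$ and $i\notin V$,
$$\phi_n(V\cup\{i\})-\phi_n(V)=q_ir_V+r_iq_V+q_ir_i+n(q_i+r_i)-1.$$
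This increment grows with $V$ and is at least $\phi_n(\{i\})$. Set $L_1=\phi_n(\{1\})$ and $L_i=\phi_n([i])-\phi_n([i-1])$ for $i>1$. Adding the elements of any $V$ in increasing order verifies (3), with equality for $[v]$.

For scalar relays of common order $L$, condition (3) reads $L\ge s+2n-1-(n-1)/s$ for $1\le s\le v$. The right side increases with $s$. ∎

### B. State-Space Representation and Test Networks

Following the network linearization of [1], we introduce internal signals so that the gains appear linearly.

**Definition 2 (Test).** A *test* of type $(V,m)$ is a constant matrix
$$\Psi=\begin{bmatrix}(P_i\ \ Q_i)_{i\in V}&E&F\end{bmatrix}$$
with $r_V+m$ rows, where $P_i,Q_i,E,F$ have $r_i,q_i,m,m$ columns. Its square matrix and determinant are
$$\Phi(z,K)=\begin{bmatrix}(P_i+Q_iK_i)_{i\in V}&zE+F\end{bmatrix},\qquad f_\Psi=\det\Phi .$$
A polynomial $f(z,K)$ *vanishes on the code* if $f(z,K(z))\equiv0$. The test *defeats* the code if $f_\Psi$ is a nonzero polynomial that vanishes on the code.

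We write $E_j,F_j$ for the columns of $E,F$. We will also meet square matrices of the shape of $\Phi$ with extra constant columns. If those columns are independent, reducing the other columns modulo their span gives a test with the same determinant, up to a nonzero constant. We call this *eliminating* the constant columns.

**Lemma 1 (Test Lemma).** *A code is $n$-universal if and only if no test with $m\le n$ defeats it. If such a test defeats it, the code fails on an acyclic single-hop network of order at most $n$.*

*Proof.* (i) Given a test, give the transmitter $r_V+m$ ports. For $i\in V$, a group of $r_i$ ports reaches relay $i$ through the identity and reaches the receiver through $P_i$. Relay $i$ reaches the receiver through $Q_i$. The last $m$ ports reach the receiver through $E+z^{-1}F$. All other channels are zero.

This network is acyclic and single-hop, has order at most $m$, and satisfies $\det G=z^{-m}f_\Psi$. If the test defeats the code, the code misses the mincut by Theorem 1. For later use, the cut $W\subseteq V$ of this network has rank
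$$r_{V\setminus W}+\operatorname{rank}\begin{bmatrix}(P_i\ \ Q_i)_{i\in W}&zE+F\end{bmatrix}. \tag{5}$$

(ii) Suppose no test with $m\le n$ defeats the code. Let $M$ have the shape of $\Phi$, with $m\le n$, but with any number of rows and possibly with extra constant columns. We claim that substituting the code preserves the rank of $M$.

Choose a basis among the rows of $M$, and complete it to a nonsingular square matrix by adding unit rows. The result has the same shape. If the rank of $M$ dropped, this square matrix would become singular. Eliminating its constant columns would then give a defeating test. This proves the claim.

Now realize a network as $H=D+C(zI-A)^{-1}B$ with $m\le n$ states, and take
$$M=\begin{bmatrix}D_{00}&D_{01}K&C_0\\D_{10}&D_{11}K-I&C_1\\B_0&B_1K&A-zI\end{bmatrix}.$$
The lower right $2\times2$ block is nonsingular, as $K=0$ shows. By the claim it stays nonsingular on the code, so $I-H_{11}K(z)$ is invertible. Two Schur complements give $\operatorname{rank}M=m+r+\operatorname{rank}G$, both before and after substitution. The claim and Theorem 1 finish the proof. ∎

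## III. Preliminaries on Cuts and Invariants

### A. Cuts of a Test

A *cut* of a test is a pair $(W,X)$, where $W\subseteq V$ and $X$ is a subspace of $\mathbb C^m$. The cuts $(\emptyset,0)$ and $(V,\mathbb C^m)$ are *trivial*. Define
$$U(W,X)=\sum_{i\in W}\operatorname{im}[P_i\ \ Q_i]+EX+FX,\qquad \sigma(W,X)=\dim U(W,X)-r_W-\dim X.$$
We call $\sigma$ the *surplus* of the cut.

**Lemma 2 (Cut Lemma).** *$f_\Psi\not\equiv0$ if and only if every surplus is nonnegative.*

*Proof.* After a change of basis in $\mathbb C^m$, some $r_W+\dim X$ columns of $\Phi$ take values in $U(W,X)$. A negative surplus therefore forces $f_\Psi\equiv0$.

Conversely, let $f_\Psi\equiv0$. By Theorem 1, some $W$ makes (5) smaller than $r_V+m$. Put $U_0=U(W,0)$. Let $\kappa$ be the nullity over $\mathbb C(z)$ of the pencil $zE+F$ reduced modulo $U_0$. The inequality then reads $\dim U_0-\kappa<r_W$.

The Kronecker form [12] of the reduced pencil has $\kappa$ blocks of sizes $\epsilon\times(\epsilon+1)$, with $\epsilon\ge0$. Let $X\subseteq\mathbb C^m$ be the sum of their domains. Then $\dim U(W,X)\le\dim U_0+\dim X-\kappa$, so $\sigma(W,X)<0$. ∎

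Call a test *irreducible* if $f_\Psi\not\equiv0$ and every nontrivial cut has positive surplus.

**Lemma 3.** *Irreducible tests exist for every type with $V\neq\emptyset$.*

*Proof.* Write $V=\{1,\dots,s\}$ and take $[P_1\ \cdots\ P_s\ E]=I$. We arrange the relays and states in one cycle. For $i<s$, choose $Q_i\ne0$ with image in $\operatorname{im}P_{i+1}$. If $m=0$, choose $Q_s\neq0$ with image in $\operatorname{im}P_1$. Otherwise let $\operatorname{im}Q_s=\mathbb CE_1$, let $F_j=E_{j+1}$ for $j<m$, and let $F_m$ be a column of $P_1$.

The space $U(W,X)$ contains $\sum_{i\in W}\operatorname{im}P_i+EX$. Hence $\sigma\ge0$, and $\sigma=0$ only if the two spaces coincide. Suppose they do. Then:

- If $i\in W$ and $i<s$, then $i+1\in W$.
- If $s\in W$, then $X=\mathbb C^m$ when $m>0$, and $1\in W$ when $m=0$.
- If $X\ne0$, then $1\in W$. Indeed, a vector of $X$ with last entry zero has its shift in $X$. So some $x\in X$ has a nonzero last entry, and $Fx$ has a nonzero component in $\operatorname{im}P_1$.

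Thus the cut is trivial. ∎

### B. The Space of Tests

The group $\Gamma=GL_{r_V+m}\times(\mathbb C^*)^V\times GL_m$ acts on tests by
$$(R,\tau,S)\cdot\Psi=\begin{bmatrix}(\tau_i^{-1}RP_i\ \ \tau_i^{-1}RQ_i)_{i\in V}&RES^{-1}&RFS^{-1}\end{bmatrix}.$$
This multiplies $f_\Psi$ by the character $\chi=\det R\,(\det S)^{-1}\prod_i\tau_i^{-r_i}$. Let $\mathcal R_k$ be the space of polynomials $h(\Psi)$ with $h(\gamma\cdot\Psi)=\chi(\gamma)^kh(\Psi)$.

Tests are representations of an acyclic quiver. The sink has dimension $r_V+m$. Each relay is a vertex of dimension one with $r_i+q_i$ arrows to the sink. One more vertex has dimension $m$ and two arrows to the sink. Give these vertices the weights $1$, $-r_i$ and $-1$. Then King's semistability means that all surpluses are nonnegative, and his stability means irreducibility. His results specialize as follows.

**Theorem 3** ([11, Sections 2–4]). *For $V\neq\emptyset$, $\mathcal M=\operatorname{Proj}\bigoplus_k\mathcal R_k$ is an irreducible projective variety. The natural map to $\mathcal M$ is defined exactly on the tests with nonnegative surpluses, and it is onto. The irreducible tests form an open set. The orbit of an irreducible test has dimension $\dim\Gamma-1$ and is a whole fiber of the map.*

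Together with Lemma 3, this gives
$$\dim\mathcal M=(r_V+m)(r_V+q_V+2m)-(\dim\Gamma-1)=\phi_m(V)+m. \tag{6}$$

## IV. Example: A Network that Cancels Its Relays

A small case shows how a network can exploit short filters. Two first-order relays $k_i=1/(z-a_i)$ satisfy
$$k_1-k_2-(a_1-a_2)k_1k_2=0.$$
Connect the transmitter to both relays with gain $1$, and relay 1 to relay 2 with gain $a_1-a_2$. Let the receiver hear the difference of the relay outputs. The transfer function is the left side above. The mincut is one, yet the receiver hears nothing.

The same idea works for every order and over every field.

**Proposition 1.** *Over any field, suppose $v$ scalar relays each have order at most $L$. Then there is a memoryless acyclic single-hop network on which the code falls at least $\lfloor v/(L+1)\rfloor$ below the mincut.*

*Proof.* Write $k_i(z)=p_i(z)/d_i(z)$ with both degrees at most $L$. Let $s(W)$ be the dimension of the span of $\{p_i,d_i:i\in W\}$, so that $s(W)\le L+1$. Any $L+1$ relays therefore contain a minimal nonempty set $V$ with $s(V)\le|V|$.

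Let the column $e(z)$ list a basis of the span for $V$. Write $p_i=e(z)^TP_i$ and $d_i=-e(z)^TQ_i$ with constant vectors $P_i,Q_i$. The wiring of Lemma 1 gives a network with $G=[P_i+Q_ik_i]_{i\in V}$, which has $s(V)$ rows.

As in (5), the cut $W$ has rank $|V\setminus W|+s(W)$. This is $s(V)$ for $W=V$, and at least $|V|$ otherwise by minimality. So the mincut is $s(V)$. However, $e(z)^TG(z,K(z))=0$, so the code loses at least one dimension. Placing $\lfloor v/(L+1)\rfloor$ such networks side by side adds the losses. ∎

*Remark.* The value $v$ in Corollary 1 is thus also exact for real memoryless networks. Unequal orders, vector relays and channel memory need the argument below.

## V. Proof of the Universal Mincut-Maxflow Theorem

### A. Necessity

Suppose $L_V<\phi_n(V)$. Fix a code with the given orders, and consider tests of type $(V,n)$. Let $d_i(z)$ be the characteristic polynomial of a minimal realization of $K_i(z)$.

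Any minor of $K_i(z)$, multiplied by $d_i(z)$, is a polynomial of degree at most $L_i$. Expand $f_\Psi$ along its column blocks and apply the Cauchy–Binet formula. It follows that
$$\pi_\Psi(z)=f_\Psi(z,K(z))\prod_{i\in V}d_i(z) \tag{7}$$
is a polynomial of degree at most $L_V+n$.

As functions of $\Psi$, its coefficients belong to $\mathcal R_1$. By (6), their number is at most
$$L_V+n+1\le\phi_n(V)+n=\dim\mathcal M.$$
The projective dimension theorem gives a common zero in $\mathcal M$. By Theorem 3 and Lemma 2, this point comes from a test with $f_\Psi\not\equiv0$. That test defeats the code, and Lemma 1 supplies the network. ∎

### B. Minimal Tests

Suppose some test with $m\le n$ defeats a given code. Among these tests, first minimize $|V|+m$, and then minimize the total degree of $f_\Psi$ in $K$. We call the result a *minimal test*. Necessarily $V\neq\emptyset$, and the action of $\Gamma$ preserves minimality.

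For $i\in V$, let $\mathcal B_i=\ker Q_i$. Let $\mathcal C_i$ consist of those $c\in\mathbb C^{r_i}$ for which the row space of $\Psi$ contains the row with $c^T$ in the position of $P_i$ and zeros elsewhere.

The derivative of $f_\Psi$ with respect to $K_i$ in the direction $bc^T$ is
$$-\det\begin{bmatrix}\Phi&Q_ib\\ \hat c^T&0\end{bmatrix}, \tag{8}$$
where $\hat c$ has $c$ in block $i$ and zeros elsewhere. If $b\in\mathcal B_i$, the last column is zero. If $c\in\mathcal C_i$, the last row is a combination of the others. In both cases (8) is identically zero. This remains true when the last $m$ columns of $\Phi$ are replaced by any combinations of the columns of $E$ and $F$.

**Lemma 4 (Minimal Test Lemma).** *A minimal test has the following properties.*

*(a) It is irreducible.*

*(b) For $i\in V$, the subspaces $\mathcal B_i$ and $\mathcal C_i$ are proper.*

*(c) If $b\notin\mathcal B_i$ and $c\notin\mathcal C_i$, then (8) does not vanish on the code.*

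*(d) For $j\le m$ and $a\in\mathbb C$, replacing the column $zE_j+F_j$ of $\Phi$ by $aE_j+F_j$ gives a determinant that does not vanish on the code.*

*Proof.* (a) Suppose a nontrivial cut has zero surplus. In bases adapted to $X$ and $U(W,X)$, the matrix $\Phi$ is block triangular. Its diagonal blocks come from tests of types $(W,\dim X)$ and $(V\setminus W,m-\dim X)$. Both determinants are nonzero and one vanishes on the code. This contradicts minimality.

(b) Otherwise (8) is zero for all $b,c$, so $f_\Psi$ does not depend on $K_i$. Set $K_i=0$ and eliminate the constant columns $P_i$. This gives a defeating test of type $(V\setminus\{i\},m)$, a contradiction.

(c) Eliminating the last column in (8) gives a test $\Psi'$ of type $(V,m)$. It arises from $\Psi$ by appending a row and reducing modulo one vector, so each surplus drops by at most one. By (a), the nontrivial cuts of $\Psi'$ have nonnegative surplus.

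The matrix $\Psi$ has full row rank, and the appended row lies outside its row space. Hence $\Psi'$ has full row rank, and its trivial cuts have zero surplus. By Lemma 2, $f_{\Psi'}\not\equiv0$. Its degree in $K$ is smaller than that of $f_\Psi$, so it cannot vanish on the code.

(d) Let $f_1$ and $f_0$ be the determinants with that column replaced by $E_j$ and by $F_j$. Then $f_\Psi=zf_1+f_0$. If $af_1+f_0$ also vanished on the code, so would both $f_1$ and $f_0$. One of them is a nonzero polynomial. Eliminating its constant column would give a defeating test of type $(V,m-1)$. ∎

### C. Sufficiency

The key step says that an identity among $N$ first-order filters, in which every filter matters, uses up at least $N+1$ of their $3N$ parameters.

**Lemma 5 (Cancellation Lemma).** *Let $\mathbb K\subseteq\mathbb C$ be a field, $N\ge1$, and $g\in\mathbb K[t_1,\dots,t_N]$. Let $k_j(z)=\delta_j+\rho_j/(z-a_j)$ with complex parameters and $\rho_j\ne0$. Suppose that*
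$$g(k(z))\equiv0,\qquad \frac{\partial g}{\partial t_j}(k(z))\not\equiv0\quad\text{for every }j.$$
*Then the $3N$ parameters have transcendence degree at most $2N-1$ over $\mathbb K$.*

*Proof.* This is given in the Appendix. ∎

For finite tuples of complex numbers, let $\operatorname{td}(\alpha\mid\beta)$ be the transcendence degree of $\mathbb Q(\alpha,\beta)$ over $\mathbb Q(\beta)$. Transcendence degree is additive in towers, so the "mutual information"
$$\mathcal I(\alpha;\beta)=\operatorname{td}(\alpha)-\operatorname{td}(\alpha\mid\beta)$$
is symmetric. Assume (3). The proof has four steps.

**(1) A generic code.** Set
$$K_i(z)=\sum_{j=1}^{L_i}k_{ij}(z)\,b_{ij}c_{ij}^T,\qquad k_{ij}(z)=\delta_{ij}+\frac{\rho_{ij}}{z-a_{ij}},$$
with all parameters algebraically independent over $\mathbb Q$. Suppose this code is not $n$-universal. By Lemma 1 it has a minimal test $\Psi$, of some type $(V,m)$ with $m\le n$.

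**(2) Channel states as extra filters.** Introduce $m$ more filters $k_{0j}$ of the same form, with new independent parameters. Let $\xi$ list the parameters of the code and of these filters. Replace $\Psi$ by a point of its orbit that is generic over $\mathbb Q(\xi,\Psi)$. It is still minimal. By Lemma 4(a) and Theorem 3,
$$\operatorname{td}(\Psi\mid\xi)\ge\dim\Gamma-1. \tag{9}$$

Form $\Psi^*$ from $\Psi$ by replacing $E_j,F_j$ with
$$E_j^*=a_{0j}E_j+F_j,\qquad F_j^*=\rho_{0j}E_j-\delta_{0j}E_j^*.$$
This change is invertible over $\mathbb Q(\xi)$, and it leaves $\mathcal B_i$ and $\mathcal C_i$ unchanged. It satisfies
$$k_{0j}(z)E_j^*+F_j^*=\frac{\rho_{0j}}{z-a_{0j}}\,(zE_j+F_j). \tag{10}$$

**(3) What the test knows about the code.** We claim that
$$L_V+m+1\ \overset{(A)}{\le}\ \mathcal I(\Psi^*;\xi)\ \overset{(B)}{\le}\ \phi_m(V)+m. \tag{11}$$

(A): For $i\in V$, call the index $(i,j)$ *idle* if $b_{ij}\in\mathcal B_i$ or $c_{ij}\in\mathcal C_i$. Let $\ell$ be the number of idle indices. These subspaces are defined over $\mathbb Q(\Psi^*)$, and they are proper by Lemma 4(b). Each idle index thus imposes a nontrivial linear equation on its own vector. Writing $b,c$ for all the vectors in the code, we get
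$$\operatorname{td}(b,c\mid\Psi^*)\le\operatorname{td}(b,c)-\ell. \tag{12}$$

Call the other indices with $i\in V$, together with all indices $(0,j)$, *active*. There are $N=L_V+m-\ell$ of them. At most $q_i-1$ of the generic vectors $b_{ij}$ lie in $\mathcal B_i$, and at most $r_i-1$ of the $c_{ij}$ lie in $\mathcal C_i$. Since (3) gives $L_i\ge q_ir_i>q_i+r_i-2$, we have $N\ge1$.

Consider the polynomial
$$g(t)=\det\begin{bmatrix}\Big(P_i+Q_i\sum_jt_{ij}b_{ij}c_{ij}^T\Big)_{i\in V}&\big(t_{0j}E_j^*+F_j^*\big)_{j\le m}\end{bmatrix}$$
over $\mathbb K=\mathbb Q(\Psi^*,b,c)$. By the discussion after (8), it does not involve the idle variables. By (10), $g(k(z))\equiv0$. By (10) and Lemma 4(c),(d), no partial derivative in an active variable vanishes identically at $t=k(z)$.

Lemma 5 now shows that the $3N$ parameters of the active filters have transcendence degree at most $3N-(N+1)$ over $\mathbb K$. Combining this with (12),
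$$\mathcal I(\Psi^*;\xi)\ge \ell+N+1=L_V+m+1.$$

(B): The matrix $\Psi^*$ has $(r_V+m)(r_V+q_V+2m)$ entries, which bounds $\operatorname{td}(\Psi^*)$. Also $\operatorname{td}(\Psi^*\mid\xi)=\operatorname{td}(\Psi\mid\xi)$. The inequality follows from (9) and (6).

From (11) we obtain $L_V<\phi_m(V)\le\phi_n(V)$, contrary to (3). So the generic code is $n$-universal.

**(4) From one code to almost all codes.** A constant added to $K_i(z)$ can be absorbed in the block $P_i$ of a test. We may therefore drop the $\delta_{ij}$. Absorbing $\rho_{ij}$ into $b_{ij}$ gives an $n$-universal code of the form (4) with algebraically independent parameters.

There are finitely many types with $m\le n$. After clearing denominators, being defeated by a test of a given type is an existential condition made of polynomial equations and inequations over $\mathbb Q$. By Chevalley's theorem, the parameters of defeated codes form a constructible set defined over $\mathbb Q$. This set misses a point with algebraically independent coordinates. Hence it lies in the zero set of a nonzero rational polynomial. This proves Theorem 2. ∎

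## VI. Consequences for Networks and Control

### A. Time-Invariant vs. Time-Varying Relays

For a known network, LTI codes avoid the clock and the large memory that network unfolding may require [1, Section II-C]. For an unknown memoryless network, a clock can replace the memory at an arbitrarily small loss of rate.

**Proposition 2.** *Let the relays cycle through constant gains $K[1],\dots,K[T]$, whose free entries are algebraically independent over $\mathbb Q$. In every network of order zero, all but at most $2qr$ of these gains achieve the mincut.*

*Proof.* Part (ii) of the proof of Lemma 1 gives two tests of type $([v],0)$ with nonzero determinants, one for the loop matrix and one for $M$. A constant gain achieves the mincut if neither determinant vanishes at it.

Put either test $\Psi$ in reduced row echelon form, so that $\operatorname{td}(\Psi)\le qr$. Each $t$ with $f_\Psi(K[t])=0$ contributes at least one to $\mathcal I(\Psi;K[1],\dots,K[T])$, which is at most $qr$. ∎

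By contrast, Proposition 1 with $L=0$ shows that memoryless LTI scalar relays can lose $v$ dimensions.

### B. Control over Unknown LTI Networks

The relays in [1, Theorem 9] are designed for a given network and plant. A universal code can be installed before either is known, at the cost of finitely many exceptional eigenvalues.

**Corollary 2.** *Fix a stable $n$-universal code of total order $L$. For each acyclic network with stable channels, order at most $n$ and mincut $\mu\ge1$, there is a set of at most $L+n$ points with the following property. Suppose a stabilizable and detectable plant has no unstable eigenvalue in this set, and at most $\mu$ Jordan blocks at each unstable eigenvalue. Then it can be stabilized over the network by designing only the observer and the controller.*

*Proof.* The matrix $G(z,K(z))$ is stable, has order at most $L+n$, and has rank $\mu$. A nonzero $\mu\times\mu$ minor has at most $L+n$ zeros. Take these as the set. By [1, Theorem 9], a stabilizable and detectable plant can be stabilized over a stable channel whose rank at each unstable eigenvalue is at least the number of Jordan blocks there. Apply this to $G$. ∎

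### C. Pole Placement

Returning to the analogy of Section I gives a pole-placement theorem for block-diagonal plants.

**Corollary 3.** *Suppose (3) holds, with equality for $V=[v]$, and put $L=L_{[v]}$. For generic subsystems (4), almost every monic polynomial of degree $L+n$ is the closed-loop characteristic polynomial under some complex interconnection with $n$ states.*

*Proof.* Consider tests of type $([v],n)$. By Theorem 2 and Lemma 1, the coefficients of (7) have no common zero on $\mathcal M$. They therefore define a finite morphism $\mathcal M\to\mathbb P^{L+n}$. By (6) the two dimensions agree, so it is onto.

The tests with $[P_1\ \cdots\ P_v\ E]$ invertible form a dense open set, so their image contains a dense open set. Row operations bring such a test to
$$\Phi=\begin{bmatrix}I-DK&-C\\-BK&zI-A\end{bmatrix}.$$
Then (7) is the closed-loop characteristic polynomial under the interconnection $D+C(zI-A)^{-1}B$. ∎

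## VII. Conclusion

The algebraic mincut-maxflow theorem can be strengthened so that one LTI code serves every complex network of order at most $n$ on given relays. The cost is exactly the memory prescribed by (3). This cost grows with $n$, so no finite-order code serves networks of all orders. The cancelling networks have the acyclic single-hop shape produced by network linearization, and their number of parameters sets the threshold, as it does in pole placement.

Three questions remain open. We have no explicit choice of the parameters in (4). For real networks, we proved a matching lower bound only for memoryless channels and scalar relays with a common order bound. Below the threshold, Proposition 1 bounds the worst-case rate loss from below, but we have no matching upper bound.

## References

[1] S. Y. Park and A. Sahai, "Network coding meets decentralized control: Network linearization and capacity-stabilizablilty equivalence," arXiv:1308.5045, 2013.

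[2] R. W. Brockett and C. I. Byrnes, "Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint," *IEEE Trans. Automat. Control*, vol. 26, 1981.

[3] J. Rosenthal, "On dynamic feedback compensation and compactification of systems," *SIAM J. Control Optim.*, vol. 32, 1994.

[4] M. S. Ravi, J. Rosenthal and X. Wang, "Dynamic pole assignment and Schubert calculus," *SIAM J. Control Optim.*, vol. 34, 1996.

[5] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[6] T. Ho, S. Jaggi, S. Vyetrenko and L. Xia, "Universal and robust distributed network codes," arXiv:1008.0045, 2010.

[7] J. Heintz and C. P. Schnorr, "Testing polynomials which are easy to compute," *Proc. STOC*, 1980.

[8] S. Lin and B. Sturmfels, "Polynomial relations among principal minors of a 4×4-matrix," *J. Algebra*, vol. 322, 2009.

[9] U. Helmke, J. Rosenthal and X. Wang, "Output feedback pole assignment for transfer functions with symmetries," arXiv:math/0511112, 2005.

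[10] M. S. Ravi, J. Rosenthal and X. Wang, "On decentralized dynamic pole placement and feedback stabilization," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[11] A. D. King, "Moduli of representations of finite dimensional algebras," *Quart. J. Math.*, vol. 45, 1994.

[12] F. R. Gantmacher, *The Theory of Matrices*, vol. 2, Chapter XII, Chelsea, 1959.

[13] R. Lazarsfeld, *Positivity in Algebraic Geometry I*, Springer, 2004.

[14] J. Kollár, *Rational Curves on Algebraic Varieties*, Springer, 1996.

## Appendix

### A. A Differential Form with Simple Poles

Write $\omega_Y$ for the canonical bundle of a smooth complex projective variety $Y$. The Kawamata–Viehweg theorem [13, Theorem 4.3.1] states that $H^i(Y,\omega_Y\otimes\mathcal L)=0$ for $i>0$ when $\mathcal L$ is nef and big. This applies when $\mathcal L$ is the pullback of an ample bundle under a morphism whose image has dimension $\dim Y$.

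**Lemma 6.** *Let $Y$ be a smooth irreducible complex projective variety of dimension $d<N$. Let $t_1,\dots,t_N:Y\to\mathbb P^1$ be morphisms such that, for each $j$, the map $(t_l)_{l\ne j}$ has a $d$-dimensional image. Then $\omega_Y\otimes\bigotimes_jt_j^*\mathcal O(1)$ has a nonzero section.*

*Proof.* We use induction on $d$. The case $d=0$ is immediate. For $d\ge1$, reorder so that $t_N$ is nonconstant, and let $Z$ be a general fiber of $t_N$. It is smooth of pure dimension $d-1$.

Put $\mathcal L=\bigotimes_{j<N}t_j^*\mathcal O(1)$, which is nef and big by hypothesis. Adjunction gives the exact sequence
$$0\to\omega_Y\otimes\mathcal L\to\omega_Y\otimes\mathcal L\otimes t_N^*\mathcal O(1)\to\omega_Z\otimes\mathcal L|_Z\to0.$$
The first term has $H^1=0$, so every section of the last term lifts. It suffices to find a nonzero section on one component of $Z$.

On a dense open subset of $Y$, all the maps $(t_l)_{l\neq j}$ are immersions. Since $Z$ is general, some component $Z_0$ meets this subset. The map $t_N$ is constant on $Z_0$. Hence for each $j<N$, the map $(t_l)_{l\ne j,N}$ is generically an immersion on $Z_0$. The induction hypothesis applies to $Z_0$ and $t_1,\dots,t_{N-1}$. ∎

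### B. Proof of the Cancellation Lemma

We combine Lemma 6 with the standard count of deformations of a free rational curve [14, Section II.3].

Let $\Theta\subseteq\mathbb C^{3N}$ be the smallest algebraic set, defined over the algebraic closure of $\mathbb K$, that contains the given parameters. It is irreducible, and its dimension is the transcendence degree in question. The identity $g(k(z))\equiv0$ holds throughout $\Theta$. Replace $\Theta$ by a smooth dense open subset on which all $\rho_j\ne0$.

The filters define a morphism $\Theta\times\mathbb P^1\to(\mathbb P^1)^N$. Let $Y_0$ be the closure of its image, and let $d=\dim Y_0$. On the affine part of $Y_0$ the polynomial $g$ vanishes, while no partial derivative vanishes identically. At a general point, the relation
$$\sum_j\frac{\partial g}{\partial t_j}\,dt_j=0$$
therefore expresses each $dt_j$ through the others. So dropping any one coordinate preserves the dimension of $Y_0$, and $d\le N-1$.

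Let $Y\to Y_0$ be a projective resolution of singularities. Lemma 6 gives a nonzero section $\eta$ of $\omega_Y\otimes\bigotimes_jt_j^*\mathcal O(1)$. The dominant rational map $\Theta\times\mathbb P^1\dashrightarrow Y$ is regular outside a closed set of codimension at least two. That set projects to a proper closed subset of $\Theta$. After shrinking $\Theta$, the map is a morphism.

Take a general $\theta\in\Theta$, and let $\gamma:\mathbb P^1\to Y$ be its curve. With $T_Y$ the tangent bundle,
$$\dim\Theta\ \overset{(A)}{\le}\ h^0(\gamma^*T_Y)\ \overset{(B)}{=}\ \deg\gamma^*T_Y+d\ \overset{(C)}{\le}\ N+d\ \le\ 2N-1.$$

(A): A tangent vector to $\Theta$ at $\theta$ gives a section of $\gamma^*T_Y$. In coordinate $j$, this section induces the variation
$$\dot\delta_j+\frac{\dot\rho_j}{z-a_j}+\frac{\rho_j\dot a_j}{(z-a_j)^2}.$$
These variations all vanish only for the zero vector, so the assignment is injective.

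(B): By generic smoothness, the differential of $\Theta\times\mathbb P^1\to Y$ is onto at a general point. The sections from (A), together with those from vector fields on $\mathbb P^1$, thus generate $\gamma^*T_Y$ at a general point. Hence this bundle is a sum of $d$ line bundles of nonnegative degree.

(C): The curves sweep out a dense subset of $Y$, so $\gamma^*\eta\ne0$. Each $t_j\circ\gamma$ has degree one. Therefore $N-\deg\gamma^*T_Y\ge0$.

This proves Lemma 5. ∎
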